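# Polynomial-Length Subsequences of Logarithmic Alternation for Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Medrano Martín del Campo characterized VC classes by linear-sized good pairs, and proposed studying how the size of a piece trades off against its homogeneity in these classes. We measure homogeneity by alternation, the number of times a hypothesis changes value along a sequence. We prove that in VC dimension at most $d$, every sequence of $n$ points has a subsequence of length $n^{c(d)}$ on which *every* hypothesis alternates $O_d(\log n)$ times. For $d\ge2$ the logarithm is necessary, already for halfplanes. This is one step of a hierarchy: for fixed $d$ and a small constant $c>0$, the optimal alternation at length $\exp^{(j)}(c\log^{(j)}n)$ is $\Theta(\log^{(j)}n)$ when $j<d$, and is bounded when $j=d$.

**2012 ACM Subject Classification** Theory of computation → Finite Model Theory; Mathematics of computing → Combinatorics

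**Keywords and phrases** VC dimension, alternation, indiscernible sequences, good sets, Haussler Packing Lemma, crossing number

## 1 Introduction

Malliaris and Shelah [11] found homogeneous pieces of stable graphs at two scales. Good sets have linear size, and each vertex is almost constant on them. Indiscernible sequences have polynomial size, and each vertex is constant on them with boundedly many exceptions.

Medrano Martín del Campo [12] extended the first scale to VC classes, where one must allow an *antigood set* of exceptional hypotheses. That paper leaves the corresponding tradeoffs between size and homogeneity for future work. It also asks about the particular case of halfspaces.

The present work concerns the second scale, with no exceptional hypotheses. The half graph shows that we cannot ask every hypothesis to be nearly constant. The property that indiscernible sequences retain in VC classes is low *alternation*: each hypothesis is a union of few intervals. Ramsey's theorem gives such sequences, but only of iterated logarithmic length.

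We show that polynomial length can be reached in every VC class, at the price of logarithmic alternation, and that this price is optimal. In fact, there is a random subsequence of polynomial length on which each hypothesis has bounded expected alternation, with an exponential tail. We then find the optimal alternation, up to a constant factor, on a hierarchy of shorter lengths. Each step down replaces the alternation by its logarithm, until the step numbered by the VC dimension, where it becomes bounded.

## Prior and Related Work

The polynomial extraction of indiscernibles in [11, Theorem 3.5] requires stability of the formulas involved. Section 3.2 of that paper uses alternation to obtain a weaker analogue for graphs of bounded VC dimension.

Alternation is also known as crossing number. Chazelle and Welzl [6] showed that all $n$ points can be reordered to have alternation $O(n^{1-1/b})$ when the dual shatter function has exponent $b>1$. We are not aware of an earlier polylogarithmic bound for subsets of polynomial size in general VC classes.

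For halfspaces and points in general position in $\mathbb R^d$, $d\ge2$, the guaranteed length at alternation $d$ is $\Theta(\log^{(d-1)}n)$ [5, 7, 15]. Larger constant alternation in the plane has been studied through $k$-convex sets [1, 4]; see Section 8.

Several ideas below come from earlier work. That a vertex mixed on many blocks lowers the complexity of their pattern is due to Nguyen, Scott and Seymour [13], and was put in terms of dimension by Sun, Wang and Zeng [16, Lemma 2.6]. Those papers control the edges among the selected vertices, whereas we must control all hypotheses. We also use double sampling [17], the Erdős–Rado argument [9], and the first-difference analysis from stepping up [8]. The embedding in Lemma 22 follows [7].

## 2 Paper Overview

Section 3 fixes notation and proves two sampling lemmas. Section 4 states the results. Section 5 proves the main one, Theorem 5. Section 6 derives the upper bounds at shorter lengths, and Section 7 gives the matching lower bounds. Section 8 compares the results with earlier ones, and Section 9 lists open questions. The results we quote are stated in Appendix A.

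## 3 Background

### 3.1 Notation

Throughout, $X$ is a linearly ordered set of $n$ points, so its subsets are subsequences. A class $\mathcal H$ is a finite family of functions $X\to\{0,1\}$, with repetitions allowed. We write $A<B$ if every point of $A$ precedes every point of $B$. A hypothesis *splits* a set if it takes both values on it. Logarithms have base 2, and $d\ge1$.

▶ **Definition 1** (Alternation). *For $A=\{a_1<\dots<a_m\}$, let $\mathrm{alt}(h,A)$ be the number of $i<m$ with $h(a_i)\ne h(a_{i+1})$. Let $\mathrm{alt}(\mathcal H,A)=\max_{h\in\mathcal H}\mathrm{alt}(h,A)$.*

Deleting a point never raises the alternation, and lowers it by at most 2.

▶ **Definition 2** (Scales). *Let $\log^{(j)}$ and $\exp^{(j)}$ be the $j$-fold iterates of $\log$ and of $x\mapsto2^x$. Put*
$$F_{j,c}(n)=\exp^{(j)}\big(c\log^{(j)}n\big).$$

The first three scales are $cn$, $n^c$ and $2^{(\log n)^c}$. For fixed $j$ and $c>0$, the function $F_{j,c}$ grows faster than every power of $\log n$.

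### 3.2 Splitting independent sets

▶ **Lemma 3.** *Let $\mathrm{VC}(\mathcal H)\le d<\kappa$ and $\delta>0$. Let $P_1,\dots,P_\kappa$ be independent random subsets of $X$ of size at most 3. Suppose each $h\in\mathcal H$ splits each $P_i$ with probability at most $\delta$. Then the probability $p$ that some $h$ splits all the $P_i$ is $O_{d,\kappa}(\delta^{\kappa-d})$.*

**Proof.** We may assume $\delta\le1/(4\kappa)$. Put $N=\lfloor1/(2\kappa\delta)\rfloor$ and take independent copies $P_i^1,\dots,P_i^N$ of each $P_i$. Call $(m_1,\dots,m_\kappa)\in[N]^\kappa$ *isolated* if some $h$ splits every $P_i^{m_i}$ and none of the other sets.

Expose the sets $P_i^{m_i}$ first. If some $h$ splits them all, then this $h$ splits no other set with conditional probability at least $1-\kappa N\delta\ge1/2$. So each tuple is isolated with probability at least $p/2$.

Different isolated tuples require different traces on the union of the $\kappa N$ sets. Theorem 24 therefore gives $N^\kappa p/2\le(3\kappa N+1)^d$. ◀

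### 3.3 Random good sets

▶ **Lemma 4.** *Let $\mathrm{VC}(\mathcal H)\le d$, $\varnothing\ne U\subseteq X$ and $0<\epsilon\le1/2$. There is a random set $S\subseteq U$ such that:*

**(i)** *always $|S|\ge\epsilon^{C}|U|$, where $C=C(d)$;*

**(ii)** *a uniform point of $S$ equals any given point with probability at most $2/|U|$;*

**(iii)** *each $h\in\mathcal H$ separates two independent uniform points of $S$ with probability at most $\epsilon$.*

*The probabilities include the choice of $S$.*

**Proof.** The distributions satisfying (i) and (ii) form a compact convex set. Given a probability measure $\nu$ on $\mathcal H$, partition $U$ by Theorem 25. Discard the parts of less than half the average size, which leaves at least half of $U$. Let $S$ be the part containing a uniform remaining point. This satisfies (i) and (ii), and satisfies (iii) on average over $h\sim\nu$. The minimax theorem finishes the proof. ◀

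In the language of [12], (iii) implies that each hypothesis belongs to $\mathrm{Anti}(S,\eta)$ with probability at most $\epsilon/\eta$.

## 4 Contributions of this work

### 4.1 Subsequences of polynomial length

▶ **Theorem 5.** *For every $d$ there are $c,\lambda>0$ with the following property. If $\mathrm{VC}(\mathcal H)\le d$, there is a random set $A\subseteq X$, always of size at least $n^c$, such that*
$$\mathbb E\,2^{\lambda\,\mathrm{alt}(h,A)}\le2\qquad\text{for every }h\in\mathcal H.$$
*In particular, some $A\subseteq X$ satisfies*
$$|A|\ge n^c\qquad\text{and}\qquad\mathrm{alt}(\mathcal H,A)\le\lambda^{-1}\big(1+d\log(n+1)\big).$$

The second statement follows by summing the first over the at most $(n+1)^d$ distinct hypotheses. The assumption cannot be dropped, since $\mathrm{alt}(\mathcal H,A)=|A|-1$ when $A$ is shattered.

We obtain a VC analogue of the partition into indiscernible pieces in [11, Theorem 3.8]. It has no exceptional pieces and no exceptional hypotheses.

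▶ **Corollary 6.** *If $\mathrm{VC}(\mathcal H)\le d$ and $n$ is large, then $X$ has a partition into pieces of size $n^{\Omega_d(1)}$, with sizes differing by at most one, such that $\mathrm{alt}(\mathcal H,A)=O_d(\log n)$ for every piece $A$.*

**Proof.** Take $c\le1/2$ in Theorem 5. Remove pieces of size $\lfloor n^{c/2}\rfloor$ as long as $\sqrt n$ points remain. This gives more than $\sqrt n$ pieces, so the leftover points can be added to distinct pieces. ◀

### 4.2 The hierarchy of lengths

Let $K_d(n,m)$ be the least $K$ such that every class of VC dimension at most $d$ on $n$ ordered points has alternation at most $K$ on some set of size at least $m$.

▶ **Theorem 7.** *For every $d$ there is $c_d>0$ such that, for each fixed $c\in(0,c_d]$ and as $n\to\infty$,*
$$K_d\big(n,F_{j,c}(n)\big)=\begin{cases}\Theta(\log^{(j)}n)&\text{if }0\le j<d,\\ O(1)&\text{if }j=d.\end{cases}$$
*The implied constants depend only on $d$ and $c$.*

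The lower bounds come from halfspaces. For $j\ge1$ they hold even if the selected points may be reordered.

▶ **Theorem 8.** *For every $j\ge1$ there is $C$ such that, for all large $n$, some set of $n$ points in general position in $\mathbb R^{j+1}$ has the following property for all $K\ge1$. If halfspaces alternate at most $K$ times on a sequence of $m$ distinct points of the set, then*
$$m\le\exp^{(j)}\Big(C\sqrt{K\log^{(j)}n}\Big).$$

## 5 Proof of Theorem 5

We look for the first scale at which a set has a partition with each hypothesis *exactly* constant on most parts. We then select some parts and recurse inside them. The selected parts must themselves form a sequence of low alternation. For this we use the preceding scale, where a partition from the packing lemma is approximately homogeneous but not exactly so. This discrepancy lowers the dual VC dimension on a large set of representatives, apart from boundedly many exceptions for each hypothesis.

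The exceptions are built into the induction as follows.

▶ **Definition 9.** *A $k$-*marking *assigns to each $h\in\mathcal H$ a set $Z_h\subseteq X$ with $|Z_h|\le k$. Its* rank *is the largest $v$ for which some $h_1,\dots,h_v\in\mathcal H$ satisfy*
$$\{(h_1(x),\dots,h_v(x)):x\in X\setminus(Z_{h_1}\cup\dots\cup Z_{h_v})\}=\{0,1\}^v.$$
*We say that $h$* cuts *$B$ if it splits $B\setminus Z_h$.*

The rank of the empty marking is the dual VC dimension, which is less than $d^*:=2^{d+1}$. So it suffices to prove the following.

▶ **Proposition 10.** *For all $v,k\ge0$ and $d$ there are $c,\lambda\in(0,1]$ such that the first conclusion of Theorem 5 holds for every class of VC dimension at most $d$ that has a $k$-marking of rank at most $v$.*

We use induction on $v$, for all $k$ at once. If $v=0$, each $h$ is constant outside $Z_h$. Then $\mathrm{alt}(h,X)\le2k$, and we take $A=X$.

Now let $v\ge1$, fix a marked class as in the proposition, and put
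$$\kappa=2d+2,\qquad M=v\kappa,\qquad\gamma=\frac1{8d^*},\qquad\alpha=\frac{\gamma}{2M}.$$
All constants in this section depend only on $d,k,v$.

▶ **Definition 11.** *A set $S\subseteq X$ is $R$-*divisible *if it has a partition into at most $R$ parts such that, for every $h$, the parts cut by $h$ have total size at most $R^{-\alpha}|S|$.*

The partition into singletons shows that $S$ is $R$-divisible whenever $|S|\le R$.

When $|S|>Q$ and $Q$ is large, divide $S$ into $q=\lceil\sqrt Q\rceil$ consecutive *segments* whose sizes differ by at most one. A *$Q$-sample* consists of $L=\lceil Q^\gamma\rceil$ independent uniform points $y_1,\dots,y_L$ of $S$. The probability that two of them share a segment is at most $L^2/q$, which is $o(1)$ as $Q\to\infty$.

▶ **Lemma 12.** *Let $Q$ be sufficiently large, and suppose $S$ is not $Q$-divisible. With probability at least $0.9$, a $Q$-sample contains a set $Y$ of at least $Q^{\gamma/3}$ points on which $\mathcal H$ has a $(k+\kappa)$-marking of rank at most $v-1$.*

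**Proof.** A *probe* is a triple $(g,W,P)$ with the following properties:

- $g\in\mathcal H$, and $W\subseteq S$ has size at least $Q^{-\alpha}|S|$;
- for each $y\in S$, the set $P(y)$ contains $y$, has at most three points, and lies in the segment of $y$;
- $g$ cuts $P(y)$ for every $y\in W$.

Put $\epsilon=Q^{-2\gamma}$. We first find a random probe such that, for an independent uniform $y\in S$,
$$\Pr[h\text{ splits }P(y)]\le2\epsilon\qquad\text{for every }h\in\mathcal H.\tag{1}$$

Given a probability measure $\nu$ on $\mathcal H$, partition $S$ by Theorem 25 and refine by the segments. There are $O(Q^{1/4}q)\le Q$ parts. Since $S$ is not $Q$-divisible, some $g$ cuts parts whose union $W$ has more than $Q^{-\alpha}|S|$ points. For $y\in W$, let $P(y)$ consist of $y$ and two points witnessing that $g$ cuts the part of $y$. For $y\notin W$, let $P(y)=\{y\}$. The hypotheses splitting any one $P(y)$ have $\nu$-measure at most $2\epsilon$. There are finitely many probes, so the minimax theorem gives (1).

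Draw $M$ independent probes $(g_s,W_s,P_s)$, independently of the sample. For each $h$, define a bipartite graph
$$\Gamma_h=\{(i,s)\in[L]\times[M]:h\text{ splits }P_s(y_i)\}.$$
Let $\mathcal B$ be the event that some $\Gamma_h$ contains a matching of size $\kappa$. The sets $P_s(y_i)$ along a fixed matching are independent. By (1) and Lemma 3,
$$\Pr[\mathcal B]=O\big((LM)^\kappa\epsilon^{\kappa-d}\big)=O(Q^{-2\gamma}).$$

Let $w=|W_1\cap\dots\cap W_M|/|S|$. Jensen's inequality gives $\mathbb Ew\ge Q^{-\alpha M}=Q^{-\gamma/2}$. We can therefore fix the probes so that
$$w-100\Pr[\mathcal B\mid\text{probes}]\ge\tfrac12Q^{-\gamma/2}.$$
As $w\le1$, the event $\mathcal B$ now has probability at most $0.01$. The number of sample points in $\bigcap_sW_s$ is binomial with mean at least $Q^{\gamma/2}/2$. So with probability at least $0.9$, the event $\mathcal B$ fails, the sample points lie in distinct segments, and
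$$Y=\{y_1,\dots,y_L\}\cap W_1\cap\dots\cap W_M$$
has at least $Q^{\gamma/3}$ points. Fix such a sample.

Choose a maximal matching in each $\Gamma_h$. It has fewer than $\kappa$ edges, and every edge of $\Gamma_h$ has a matched endpoint. Put $y_i\in Y$ into $Z'_h$ if $i$ is matched in $\Gamma_h$, or if the segment of $y_i$ meets $Z_h$. This is a $(k+\kappa)$-marking on $Y$.

Suppose $h_1,\dots,h_v$ witness that its rank is at least $v$. Since $M=v\kappa$, some $s\in[M]$ is unmatched in all of $\Gamma_{h_1},\dots,\Gamma_{h_v}$. Consider any $y_i\in Y$ outside the sets $Z'_{h_a}$. Each $h_a$ is constant on $P_s(y_i)$, and $P_s(y_i)$ avoids each $Z_{h_a}$. On the other hand, $g_s$ cuts $P_s(y_i)$. So every pattern of $h_1,\dots,h_v$ occurs with both values of $g_s$, at points unmarked for all $v+1$ hypotheses. The original marking then has rank at least $v+1$, a contradiction. ◀

▶ **Lemma 13.** *There are constants $Q_0,C$ and $\lambda'\in(0,1]$ such that every $S\subseteq X$ with $|S|>Q_0$ has a random sequence of subsets $B_1<\dots<B_r$, with $r\ge2$ also random, and points $b_i\in B_i$, satisfying:*

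**(a)** *always $|B_i|\ge|S|/r^C$;*

**(b)** *$\mathbb E\,2^{\lambda'\mathrm{alt}(h,\{b_1,\dots,b_r\})}\le2$ for every $h$;*

**(c)** *$\mathbb E\,8^{N_h}\le2$ for every $h$, where $N_h$ is the number of $B_i$ cut by $h$.*

**Proof.** Take $Q_0$ large and put $Q_{a+1}=Q_a^{1/\alpha}$. Let $a\ge0$ be least such that $S$ is $Q_{a+1}$-divisible, and write $Q=Q_a$ and $R=Q_{a+1}$. Either $a=0$ or $S$ is not $Q$-divisible. In both cases $|S|>Q$.

Take a partition witnessing $R$-divisibility and refine it by the $q$ segments. Let $B(y)$ be the part containing $y$, and draw a $Q$-sample. A given $h$ cuts each $B(y_i)$ independently with probability at most $R^{-\alpha}=1/Q$. The number $N'_h$ of indices for which it does so satisfies
$$\mathbb E\,8^{N'_h}\le(1+7/Q)^L\le3/2.$$
There are at most $Rq$ parts. Hence the probability that some $B(y_i)$ has size less than $|S|/(RQ^2)$ is at most $Lq/Q^2=o(1)$.

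Condition on the following event: no $B(y_i)$ is this small, the $y_i$ lie in distinct segments, and, if $a\ge1$, the set $Y$ of Lemma 12 exists. This event has probability at least $3/4$, so afterwards $\mathbb E\,8^{N'_h}\le2$.

If $a=0$, select $y_1$ and $y_2$. If $a\ge1$, apply the induction hypothesis to $Y$, with constants $c',\lambda'$. It selects a random set of $r\ge Q^{c'\gamma/3}>1$ points. In either case, call the selected points $b_1<\dots<b_r$ and put $B_i=B(b_i)$.

The blocks are ordered because they lie in distinct segments. In both cases $RQ^2\le r^C$ for a suitable constant $C$, which gives (a). Property (b) is trivial for $a=0$, and otherwise follows from the induction hypothesis. Property (c) holds because $N_h\le N'_h$. ◀

**Proof of Proposition 10.** Define a random set $A(S)\subseteq S$ recursively. If $1\le|S|\le Q_0$, take one point. Otherwise apply Lemma 13 and let $A(S)=\bigcup_iA(B_i)$, using fresh randomness in each block. By (a) and induction,
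$$|A(S)|\ge(|S|/Q_0)^{1/C}.$$

Fix $h$ and put $\xi(S)=\mathrm{alt}(h,A(S)\setminus Z_h)$. For $|S|>Q_0$, let $\beta=\mathrm{alt}(h,\{b_1,\dots,b_r\})$. We claim that
$$\xi(S)\le\beta+2k+\sum_{i:\ h\text{ cuts }B_i}\big(\xi(B_i)+2\big).\tag{2}$$
Indeed, an alternation inside a block occurs only if the block is cut. Call $B_i$ exceptional if it is cut or if $b_i\in Z_h$. Each exceptional block takes part in at most two alternations between blocks. On any other block $B_i$, all unmarked points have value $h(b_i)$. So at most $\beta$ alternations are between two such blocks. This proves (2).

Let $\mu=\lambda'/(4k+4)$. We show by induction on $|S|$ that $\mathbb E\,2^{\mu\xi(S)}\le2$. This is clear when $|S|\le Q_0$. Otherwise, given the blocks and their points $b_i$, each cut block contributes an independent factor of mean at most $2^{1+2\mu}\le\sqrt8$. By (2), Cauchy–Schwarz and Jensen,
$$\mathbb E\,2^{\mu\xi(S)}\le2^{2k\mu}\big(\mathbb E\,2^{2\mu\beta}\big)^{1/2}\big(\mathbb E\,8^{N_h}\big)^{1/2}\le2^{2k\mu+\mu/\lambda'+1/2}\le2.$$

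Finally, $\mathrm{alt}(h,A(X))\le\xi(X)+2k$, so $\mathbb E\,2^{\mu\,\mathrm{alt}(h,A(X))}\le4$. By Jensen, any $\lambda\le\mu/2$ has the required property. If $n\ge Q_0^2$, then $|A(X)|\ge n^{1/(2C)}$. For smaller $n$, take $A=X$ and require $\lambda\le Q_0^{-2}$. This proves the proposition and Theorem 5. ◀

## 6 Proof of the upper bounds in Theorem 7

We place some of the points on a binary tree, in such a way that each hypothesis follows only a few branches. Alternation on the leaves is then governed by classes on the *levels* of the tree. Those classes are partial, in the sense of [2].

▶ **Definition 14.** *An* interval class *is a family of functions $h:I_h\to\{0,1\}$, where each $I_h$ is a possibly empty interval of $X$. It shatters $R$ if every pattern on $R$ is realized by some $h$ with $R\subseteq I_h$. We set $\mathrm{alt}(h,A)=\mathrm{alt}(h,A\cap I_h)$.*

Let $\bar h$ be the extension of $h$ by zero, and let $\bar{\mathcal H}=\{\bar h:h\in\mathcal H\}$. Then $\mathrm{alt}(h,A)\le\mathrm{alt}(\bar h,A)$. Also $\mathrm{VC}(\bar{\mathcal H})\le\mathrm{VC}(\mathcal H)+2$: on a set shattered by $\bar{\mathcal H}$, consider the patterns that begin and end with 1.

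Binary strings are viewed as tree nodes, and $w\succeq u$ means that $w$ extends $u$, or lies *below* $u$. Leaves are ordered lexicographically. For distinct leaves, $\Delta(x,y)$ is the first coordinate in which they differ. Put $\Lambda_i(x)=\{l:x_l=i\}$.

### 6.1 Building the tree

▶ **Lemma 15.** *Let $\mathcal G$ be a class of total functions with $\mathrm{VC}(\mathcal G)\le D$, and let $n$ be large. For some $T=\Theta_D(\sqrt{\log n})$ there is an increasing map $\phi:\{0,1\}^T\to X$ such that no $g\in\mathcal G$ splits $\{\phi(x):x\succeq u\}$ for $D+1$ pairwise incomparable nodes $u$.*

**Proof.** Put $\epsilon=2^{-(D+9)T}$ and $U_\varnothing=X$. For an internal node $u$, draw $S_u\subseteq U_u$ by Lemma 4, and let $U_{u0}<U_{u1}$ be the two halves of $S_u$. For a leaf $x$, choose $\phi(x)$ uniformly in $U_x$. Each step uses fresh randomness.

The sizes drop by a factor $2^{O(T)}$ per level. So if $T$ is a small multiple of $\sqrt{\log n}$, every $S_u$ has at least two points, and each half has at least $|S_u|/3$. By Lemma 4(ii) and induction from the leaves, given $U_u$, the point $\phi(x)$ for $x\succeq u$ takes each value with probability at most $6^{T-|u|}/|U_u|$.

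Let $P_u=\{\phi(u00\cdots0),\phi(u10\cdots0)\}$. Given $S_u$, its two points are independent, and each takes any value with probability at most $6^T/|S_u|$. By Lemma 4(iii), given $U_u$, each $g$ splits $P_u$ with probability at most $36^T\epsilon\le2^{-(D+3)T}$.

For $D+1$ pairwise incomparable internal nodes, the pairs $P_u$ are independent given the corresponding sets $U_u$. By Lemma 3, some $g$ splits all of them with probability $O(2^{-(D+3)T})$. There are at most $2^{(D+1)T}$ choices of nodes, so in some outcome this never happens.

If $g$ splits the points below $u$, take a deepest $w\succeq u$ with the same property. Then $g$ splits $P_w$. The lemma follows. ◀

For a family of points $a_u$ indexed by $u\in\{0,1\}^{\le t}$, write
$$A_u=\{a_w:w\succeq u\},\qquad\mathrm{sib}_l(u)=a_{u_1\cdots u_{l-1}(1-u_l)}\quad(1\le l\le|u|).$$

▶ **Lemma 16.** *Let $\mathcal H$ be an interval class with $\mathrm{VC}(\mathcal H)\le d$, let $D=d+2$, and let $n$ be large. There is such a family with $(\log n)^{\Omega_d(1)}\le t\le\log n$ satisfying:*

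**(a)** *$A_{u0}<A_{u1}$ for every internal node $u$;*

**(b)** *no $\bar h$ splits $A_u$ for $D+1$ pairwise incomparable nodes $u$;*

**(c)** *for every $u$, the members of $\mathcal H$ that split $A_u$ shatter no $d$-element subset of $\{\mathrm{sib}_l(u):l<|u|\}$.*

**Proof.** Apply Lemma 15 to $\bar{\mathcal H}$, and identify leaves with their images. For any set $V$ of at least two leaves, some node has at least $|V|/(2T)$ points of $V$ below each child. To see this, always follow the heavier child: the lighter children hold $|V|-1$ points in total.

We construct nested sets $V_u$ and arbitrary points $a_u\in V_u$ level by level, starting with the set of all $2^T$ leaves. Given $u$, let $\Sigma=\{\mathrm{sib}_l(u):l\le|u|\}$, which is disjoint from $V_u$. For $y\in V_u$ and each $d$-element $R\subseteq\Sigma$, record a pattern $(\sigma,b)\in\{0,1\}^R\times\{0,1\}$ that $\mathcal H$ omits on $R\cup\{y\}$. There are at most $2^{(d+1)t^d}$ possible records. Keep the points with the most common record, and divide them at a node as above to get $V_{u0}<V_{u1}$.

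This succeeds if $t\big((d+1)t^d+\log2T\big)\le T$, so we may take $t=\lfloor T^{1/(d+2)}\rfloor$. Property (a) is immediate. Incomparable nodes $u$ give sets $V_u$ below incomparable nodes of the original tree, which proves (b). If $(\sigma,b)$ is the common record for $R$, then a hypothesis equal to $\sigma$ on $R$ never takes the value $b$ on $V_{u0}\cup V_{u1}$. This proves (c) for both children of $u$. ◀

### 6.2 Passing to levels

Fix the family given by Lemma 16. For a leaf $x$, let $e(h,x)$ be the largest $e$ such that $h$ splits $A_{x_1\cdots x_e}$, or $0$ if there is none. For $i\in\{0,1\}$ define
$$h^{x,i}(l)=h(\mathrm{sib}_l(x))\qquad\text{for }l\in\Lambda_i(x)\text{ with }l<e(h,x)\text{ and }\mathrm{sib}_l(x)\in I_h.$$
The map $l\mapsto\mathrm{sib}_l(x)$ is monotone on $\Lambda_i(x)$, so these functions form an interval class $\mathcal H^{x,i}$ on $\Lambda_i(x)$. If $h^{x,i}$ is defined at $l$, then $h$ splits $A_{x_1\cdots x_{l+1}}$. Applying Lemma 16(c) with $l$ the largest element of a shattered set gives
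$$\mathrm{VC}(\mathcal H^{x,i})\le d-1.\tag{3}$$

▶ **Lemma 17.** *Let $V$ be a set of leaves. Suppose that for every $x\in V$, the class $\mathcal H^{x,1}$ has alternation at most $K$ on $\{\Delta(x,y):y\in V,\ y<x\}$, and $\mathcal H^{x,0}$ has alternation at most $K$ on $\{\Delta(x,y):y\in V,\ y>x\}$. Then*
$$\mathrm{alt}(\mathcal H,\{a_x:x\in V\})\le2D(K+2D+4).$$

**Proof.** Let $y^0<\dots<y^N$ be leaves in $V$ such that $h$ is defined at the points $a_{y^r}$ and changes value at every step. Put $\delta_r=\Delta(y^{r-1},y^r)$. Consecutive terms $\delta_r$ are different.

If $\delta_r$ is a local maximum, possibly at an end, then the longest common prefix $u$ of $y^{r-1}$ and $y^r$ has no other leaf of the sequence below it. These prefixes are pairwise incomparable, and $h$ splits each $A_u$. So there are at most $D$ local maxima, and the sequence $(\delta_r)$ is covered by at most $2D$ monotone runs.

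Consider an increasing run $\delta_p<\dots<\delta_q$, and put $x=y^q$. Then $\Delta(y^{r-1},x)=\delta_r$ for $p\le r\le q$. Let $w_r$ be the prefix of $y^{r-1}$ of length $\delta_r$. These nodes are pairwise incomparable, and $A_{w_r}$ contains both $a_{y^{r-1}}$ and $\mathrm{sib}_{\delta_r}(x)$.

For $r>p$, the set $A_{w_r}$ lies between $a_{y^{p-1}}$ and $a_x$, hence inside $I_h$. Also $e(h,x)\ge\delta_q-1$. Thus $h^{x,1}(\delta_r)$ is defined for $p<r\le q-2$. By Lemma 16(b), it equals $h(a_{y^{r-1}})$ with at most $D$ exceptions.

It follows that $K\ge q-p-3-2D$, so the run has at most $K+2D+4$ terms. Decreasing runs are symmetric, using $x=y^{p-1}$ and $\mathcal H^{x,0}$. ◀

Different leaves may require different sets of levels, and the next lemma reconciles them. A *subtree of height $s$* is a family of nodes $\psi(z)$, $z\in\{0,1\}^{\le s}$, such that $\psi(zi)\succeq\psi(z)i$ and $\psi(z)$ is a leaf when $|z|=s$.

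▶ **Lemma 18.** *Let $s\ge1$, and let $V\subseteq\{0,1\}^t$ contain at least half of the leaves. Suppose each $x\in V$ is given a set $J_x\subseteq\Lambda_1(x)$ of size at least $14s^2\log2t$. Then some subtree of height $s$ has all its leaves in $V$, and $\Delta(x,y)\in J_x$ whenever $y<x$ are among its leaves. The same holds with $\Lambda_0(x)$ and $y>x$.*

**Proof.** By symmetry it suffices to treat $\Lambda_1$. Put $\ell=\lceil12s\log2t\rceil+1$. For each $x$ choose $0=p_0<\dots<p_s\le t$ such that every $(p_i,p_{i+1}]$ contains at least $\ell$ elements of $J_x$. Keep only the leaves with the most common choice. They have density at least $\rho_0$, where
$$\rho_i=\tfrac12t^{-s}(2t)^{-i}\ge(2t)^{-2s}\qquad(0\le i\le s).$$

Suppose that $i<s$, that $|u|\le p_i$, and that a set $W$ of kept leaves has density at least $\rho_i$ among the leaves below $u$. Let $W_w$ be its part below $w$. Call $w\succeq u$ *balanced* if each child of $w$ holds at least a quarter of $W_w$.

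A uniform element of $W$ has entropy at least $t-|u|-2s\log2t$. At an unbalanced node, the next bit has entropy less than $5/6$. By the chain rule, the expected number of unbalanced nodes on its path from $u$ is at most $12s\log2t\le\ell-1$.

Put $W_w^*=\{x\in W_w:|w|+1\in J_x\}\subseteq W_{w1}$. Summing over balanced $w$ with $p_i\le|w|<p_{i+1}$ gives
$$\sum_w|W_w^*|\ge|W|,\qquad\sum_w2^{t-|w|}\le t\,2^{t-|u|}.$$
So one such $w$ has $|W_w^*|\ge(\rho_i/t)2^{t-|w|}$. The sets $W_{w0}$ and $W_w^*$ then have density at least $\rho_{i+1}$ below $w0$ and $w1$, respectively. Branch at $w$ and continue with these two sets. After $s$ rounds, choose one leaf from each set. ◀

### 6.3 The induction

▶ **Lemma 19.** *An interval class of VC dimension at most 1 has alternation at most 2 on some set of at least $n^{1/3}-2$ points.*

**Proof.** Every pair $y<z$ omits one of the patterns $00,01,10,11$. Let $x<y<z$. If $(x,y)$ omits $ab$ and $(y,z)$ omits $(1-b)c$, then $(x,z)$ omits $ac$, because a hypothesis defined at $x$ and $z$ is defined at $y$.

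In particular, omitting $01$ and omitting $10$ are both transitive relations. Applying Dilworth's theorem twice gives $n^{1/3}$ points among which all pairs omit $01$, or all omit $10$, or none omits either. In the first two cases the alternation is at most 1.

In the third case, color each pair by a pattern it omits, $00$ or $11$. The rule above forces $(x,y)$ and $(y,z)$ to have the same color. After deleting the first and last points, all pairs therefore have one color. Each hypothesis then takes one of the two values at most once. ◀

▶ **Proposition 20.** *For $1\le j\le d$ there are $c,C>0$ such that, for large $n$, every interval class of VC dimension at most $d$ has alternation at most $C\log^{(j)}n$ on some set of size at least $F_{j,c}(n)$. If $j=d$, the alternation can be taken to be at most $C$.*

**Proof.** We use induction on $j$. For $j=1$, apply Theorem 5 to $\bar{\mathcal H}$, or Lemma 19 if $d=1$.

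Let $j\ge2$, take the constants $c,C$ for $(j-1,d-1)$, and put $f=F_{j-1,c}$. Take the tree of Lemma 16. Put $K=C\log^{(j-1)}t$, or $K=C$ if $j=d$.

At least half of the leaves $x$ have $|\Lambda_1(x)|\ge t/2$. By (3), each of them has a set $J_x\subseteq\Lambda_1(x)$ of size at least $f(t/2)$ on which $\mathcal H^{x,1}$ has alternation at most $K$. Since $f$ outgrows every power of the logarithm, Lemma 18 gives a subtree $\psi$ of height $s=\lfloor f(t/2)^{1/3}\rfloor$.

Now repeat inside this subtree. At least half of the strings $z\in\{0,1\}^s$ have $s/2$ or more zeros. For $x=\psi(z)$, each zero $z_r$ corresponds to the level $|\psi(z_1\cdots z_{r-1})|+1\in\Lambda_0(x)$. Choose at least $f(s/2)$ of these levels on which $\mathcal H^{x,0}$ has alternation at most $K$. Lemma 18, applied to $\{0,1\}^s$, leaves $2^{s'}$ leaves, where $s'=\lfloor f(s/2)^{1/3}\rfloor$.

These leaves satisfy the assumptions of Lemma 17. So the corresponding set $A$ has alternation $O_d(K+1)$, which is as required because $t\le\log n$.

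For large $N$ we have $\lfloor f(N/2)^{1/3}\rfloor\ge F_{j-1,c/4}(N)$. Using this twice,
$$\log^{(j)}|A|=\log^{(j-1)}s'\ge\frac{c^2}{16}\log^{(j-1)}t=\Omega_d(\log^{(j)}n).\qquad◀$$

## 7 Analysis of halfspaces

In this section, the alternation of a sequence of points refers to the class of all halfspaces.

▶ **Example 21.** *Let $p_l$ be the fractional part of $l\sqrt2$. If a subsequence of $p_1,\dots,p_n\in\mathbb R$ has length $m$ and alternation at most $K$, where $K\ge1$, then $m\le3\sqrt{Kn}$.*

**Proof.** If $b$ is the integer nearest to $a\sqrt2$, where $a\ge1$ is an integer, then $|a\sqrt2-b|=|2a^2-b^2|/(a\sqrt2+b)\ge1/(4a)$. Let $l_1<\dots<l_m$ be the selected indices. Averaging over a uniform threshold in $[0,1]$ gives
$$K\ge\sum_r|p_{l_{r+1}}-p_{l_r}|\ge\sum_r\frac1{4(l_{r+1}-l_r)}\ge\frac{(m-1)^2}{4n}.\qquad◀$$

▶ **Lemma 22.** *Given $p_1,\dots,p_t\in\mathbb R^j$, there are $2^t$ points in general position in $\mathbb R^{j+1}$ with the following property. If some sequence of $m$ distinct points among them has alternation at most $K$, then so does some subsequence of $p_1,\dots,p_t$ of length at least $\frac18\log m$.*

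**Proof.** Choose finitely many affine functions $f(p)=\langle w_f,(p,1)\rangle$, nonzero at every $p_l$, whose signs give all halfspace traces on these points. For $x\in\{0,1\}^t$ put $P(x)=\sum_lx_l\theta^l(p_l,1)$. If $\theta>0$ is small, then for all $f$ and $x\ne y$,
$$\mathrm{sign}\langle w_f,P(y)-P(x)\rangle=(y_l-x_l)\,\mathrm{sign}f(p_l),\qquad l=\Delta(x,y).\tag{4}$$
These strict conditions survive a small perturbation into general position.

Let $V_0$ be the set of strings in the given sequence. While $|V_r|\ge2$, let $l_r$ be the first coordinate that is not constant on $V_r$. Choose $y^r\in V_r$ with a least frequent value in that coordinate. The strings with the other value come either before or after $y^r$ in the sequence. Let $V_{r+1}$ be the larger of these two groups, so that $|V_{r+1}|\ge|V_r|/4$.

After at least $\frac12\log m$ steps, a single string $x$ remains. The $l_r$ increase, and $\Delta(x,y^r)=l_r$. At least a quarter of the steps agree both in the bit $y^r_{l_r}$ and in the choice of before or after. Their strings $y^r$ occur in the sequence in the order of $r$, or in the reverse order. By (4), the halfspace $\{z:\langle w_f,z-P(x)\rangle>0\}$ alternates on their points exactly as often as the sign of $f$ does on the points $p_{l_r}$. ◀

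**Proof of Theorem 8.** Use induction on $j$, starting from Example 21. Apply Lemma 22 to the preceding example on $t=\lceil\log n\rceil$ points, listed in any order if $j\ge2$, and keep $n$ of the resulting points. Then
$$\log m\le8\exp^{(j-1)}\Big(C\sqrt{K\log^{(j-1)}t}\Big),$$
which gives the claim with a larger constant $C$. ◀

**Proof of Theorem 7.** The upper bound is trivial for $j=0$, and is Proposition 20 otherwise.

Let $j<d$. The open halfspaces below nonvertical hyperplanes in $\mathbb R^{j+1}$ form a class of VC dimension $j+1\le d$ [18]. On a finite set, every halfspace trace or its complement comes from this class, so the alternation is the same as for all halfspaces. For $m\ge F_{j,c}(n)$, Example 21 or Theorem 8 gives $c\log^{(j)}n\le C\sqrt{K\log^{(j)}n}$. Hence $K\ge(c/C)^2\log^{(j)}n$. ◀

## 8 Comparison with good pairs and convex subsets

Low alternation gives a form of the good sampling of [12] with no errors. Suppose $\mathrm{alt}(\mathcal H,A)\le K$ for an integer $K\ge1$, and take any $A'\subseteq A$ and $B\subseteq\mathcal H$. Divide $A'$ into $2K$ nearly equal intervals. One of them is split by at most half of $B$. So there is a complete or empty pair with sides of sizes at least $\lfloor|A'|/(2K)\rfloor$ and $|B|/4$. This holds with $K=O_d(\log n)$ inside every piece of Corollary 6.

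A planar set in general position is *$k$-convex* if it is the vertex set of a simple polygon whose interior meets every line in at most $k$ components [1]. Balko, Bhore, Martínez-Sandoval and Valtr [4] found $k$-convex subsets of size $\Omega(\log^kn)$ for each fixed $k$.

▶ **Corollary 23.** *There are absolute constants $c,C,k_0>0$ such that, for large $n$:*

**(a)** *any $n$ points in general position in the plane contain an $O(\log n)$-convex subset of size at least $n^c$, and a $k_0$-convex subset of size at least $2^{(\log n)^c}$;*

**(b)** *in some such set, for every $k$, all $k$-convex subsets have size at most $2^{C\sqrt{k\log n}}$.*

**Proof.** The vertices of a $k$-convex polygon, in their cyclic order, have alternation at most $2k$. So (b) follows from Theorem 8.

For (a), close a sequence of alternation $K$ into a cycle. While two edges cross, replace them by the pair of opposite sides of their quadrilateral that keeps a single cycle. This shortens the cycle, and does not increase the number of edges crossed by any line avoiding the vertices. We end with a simple polygon that such lines cross at most $K+1$ times. Any line contains at most two vertices, so the set is $(K+2)$-convex. Now apply Theorem 7 with $d=2$. ◀

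## 9 Concluding remarks

At polynomial length, the optimal alternation is logarithmic in every VC dimension $d\ge2$. Several questions remain open.

1. How large can the exponent $c$ in Theorem 5 be? Our induction runs over the dual dimension and gives a very small value.
2. Is the bound $2^{O(\sqrt{K\log n})}$ for halfplanes attained for all $K$ between a large constant and $\log n$?
3. Can the random subsequence in Theorem 5 be sampled in polynomial time for fixed $d$?

## A Appendix: referenced and used results

### A.1 Traces and duality

▶ **Theorem 24** (Sauer–Shelah, Assouad [3, 14]). *A class of VC dimension at most $d$ has at most $(m+1)^d$ traces on any $m$ points. Its dual class has VC dimension less than $d^*=2^{d+1}$.*

### A.2 Haussler's Packing Lemma

Haussler [10] proved that in a class of VC dimension at most $b$, under any probability measure, an $\eta$-separated family has at most $e(b+1)(2e/\eta)^b$ members. Apply this to the dual class with $\eta=\epsilon/2$, and assign each point to a nearest member of a maximal separated family. This gives the form we use.

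▶ **Theorem 25.** *Let $\mathrm{VC}(\mathcal H)\le d$, let $\nu$ be a probability measure on $\mathcal H$, and let $0<\epsilon\le1$. Every subset of $X$ has a partition into $O_d(\epsilon^{-d^*})$ parts such that $\nu\{h:h(x)\ne h(y)\}\le\epsilon$ whenever $x$ and $y$ lie in the same part.*
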